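\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\veps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title[Sharp large deviations for nonlinear urns]{Sharp large deviations for multicolour nonlinear urns with a potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a local Bahadur--Rao theorem for nonlinear urns with any number $d+1$ of colours, when the urn function is the logit response to a smooth potential. Under two nondegeneracy assumptions, the probability of the composition $k$ at time $n$ is equivalent to $A(k/n)\,n^{-\gamma}\exp(-nI(k/n))$, locally uniformly on an open subset of full measure of the simplex. The exponent $\gamma$ is explicit and takes finitely many values. It need not equal $d/2$, and it may depend on the initial composition. Both assumptions are shown to be generic among the potentials whose urn has a unique and linearly stable equilibrium. The proof relies on a time reversal and uses no generating function.
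\end{abstract}

\maketitle

\section{Introduction}

Let $\Delta$ be the simplex of probability vectors on the set of colours $\{0,\ldots,d\}$, where $d\geq1$, with interior $\Delta^\circ$ and vertices $e_0,\ldots,e_d$. Let $f:\Delta\to\Delta$ be smooth. An urn initially contains a mass $b_i\geq0$ of colour $i$, with $B=b_0+\cdots+b_d>0$, and it receives one ball at each step. The vector $X_n$ counting the added balls satisfies $X_0=0$ and
\begin{equation}\label{URN}
\dP(X_{n+1}=X_n+e_i\,|\,X_0,\ldots,X_n)=f_i\Big(\frac{X_n+b}{n+B}\Big).
\end{equation}
This model goes back to Hill, Lane and Sudderth \cite{HLS} and to Arthur, Ermoliev and Kaniovski \cite{AEK}.

When $d=1$, $b=(1,1)$ and $f(x_0,x_1)=(x_1,x_0)$, each coordinate of $X_n$ is distributed as the number $D_{n+1}$ of descents of a uniform permutation of size $n+1$. For this urn, Bercu, Bonnefont and Richou \cite{BBR} sharpened the large deviation principle (LDP) of Bryc, Minda and Sethuraman \cite{BMS}. They proved that for $1/2<x<1$,
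\begin{equation}\label{DESC}
\dP(D_n\geq nx)=\frac{\exp\big(-n(xt_x-L(t_x))-(\lceil nx\rceil-nx)t_x\big)}{t_x\sqrt{2\pi nL''(t_x)}}\,[1+o(1)],
\end{equation}
where $L(t)=\log((e^t-1)/t)$ and $L'(t_x)=x$. This has the form found by Bahadur and Ranga Rao \cite{BR} for independent summands, and it is suggested in \cite{BBR} that the method should reach other statistics with a similar recursive structure. Related precise estimates are available for analytic urns \cite{FGP}, for descents and inverse descents \cite{BBFR}, and for the Laplace transform of the elephant random walk \cite{GR}. Each of them comes from an explicit generating function.

Without exact solvability, the results in the literature are mostly at the logarithmic scale. Franchini \cite{F1,F2,F3} established the LDP for nonlinear two-colour urns and studied their cumulant generating function. For several colours and affine reinforcement, Budhiraja and Waterbury \cite{BW} obtained an LDP whose rate function is the value of a discounted control problem. Jack and Harris \cite{JH} showed, in physical models with memory, that a large deviation can be produced by the very first steps. We know of no sharp large deviation result for a nonlinear urn with three colours or more.

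We shall prove such a result for the urns with a \emph{potential}, meaning that
\begin{equation}\label{POT}
f(x)=\sigma(\nabla\Phi(x))\qquad\text{where}\qquad\sigma(p)_i=\frac{e^{p_i}}{e^{p_0}+\cdots+e^{p_d}}
\end{equation}
for some smooth function $\Phi$. This class contains every smooth two-colour urn function with values in $\Delta^\circ$, the feedback rules $f_i\propto w_i(x_i)$ with smooth positive weights, and the logit choice rules of potential games \cite{HS}. Under two nondegeneracy assumptions (H1) and (H2), we show that
\[
\dP(X_n=k)\sim A(k/n)\,n^{-\gamma}\exp(-nI(k/n))
\]
locally uniformly on an open subset of full measure of $\Delta$. The exponent is decided by the point where the cheapest history begins. For almost every target, this point is a local minimum of an explicit function $V$. If it is an attracting fixed point of $f$, then $\gamma=d/2$, as for a multinomial law and as in \eqref{DESC}. However, it can also lie on the boundary of $\Delta$, or be an interior point which is not fixed by $f$, and other exponents then appear. For example, the urn function $1/12+x(1-x)$ leads to $\gamma=(2+\sqrt{10})/8$. We also prove that (H1) and (H2) hold on an open dense set of the potentials for which $f$ has a unique and linearly stable fixed point.

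The proof starts from a WKB approximation of $\dP(X_n=k)$. This is a classical device for small noise problems \cite{FS}. Coghi and Garrahan have used it for self-interacting processes, assuming that its terms are smooth, see the account in \cite[Section 1.2]{F2}. Two difficulties have to be overcome here. The rate function is not smooth in general, and the approximation fails at small times, where the prefactor is created. We deal with the first one by adapting semiconcavity and graph arguments from the calculus of variations \cite{CS,Mather}. For the second one, we run the urn backwards in time and show that it forgets its starting point.

Section \ref{S-VAR} sets up the variational problem and Section \ref{S-MR} contains the main results together with examples. Optimal histories are studied in Section \ref{S-LEM} and the time reversal in Section \ref{S-REV}. Sections \ref{S-SLDP} to \ref{S-PRE} contain the remaining proofs.

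\section{The variational approach}\label{S-VAR}

Smooth means $C^\infty$, up to the boundary. Differentials act on $T=\{u\in\mathbb{R}^{d+1}:\sum u_i=0\}$, and gradients are those of any smooth extension. Logarithms of vectors are taken coordinatewise. We write
\[
H(x)=\langle x,\log x\rangle,\qquad h(x|p)=H(x)-\langle x,\log p\rangle,\qquad\Sigma_x=\operatorname{diag}(x)-xx^{\top}.
\]
We assume \eqref{POT} everywhere, except in Subsection \ref{S-CRIT} and Section \ref{S-REV}. Let
\[
V(x)=\Phi(x)-\langle x,\log f(x)\rangle.
\]
Since $d\Phi_x(u)=\langle\log f(x),u\rangle$ and $d(\log f_i)_x(u)=d^2\Phi_x(e_i-f(x),u)$, we have
\begin{equation}\label{DV}
dV_x(u)=-\sum_ix_i\,d(\log f_i)_x(u)=d^2\Phi_x(f(x)-x,u).
\end{equation}
Along the mean-field flow $\dot y=f(y)-y$, the function $\Phi-H$ has derivative $\langle\log f-\log y,f-y\rangle\geq|f-y|^2$. A fixed point of $f$ is \emph{linearly stable} if the eigenvalues of $Df$ on $T$ at this point, which are real, are less than $1$. If such a point is the only fixed point, it therefore attracts $\Delta$ uniformly.

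A \emph{control} is a measurable map $v:\,]0,1]\to\Delta$. Set $\bar v(t)=t^{-1}\int_0^tv$, and call $\bar v(1)$ the mean of $v$. The rate function is
\[
I(x)=\inf\Big\{\int_0^1h\big(v(t)\,|\,f(\bar v(t))\big)dt\ :\ \bar v(1)=x\Big\}.
\]
We have
\begin{equation}\label{GAUGE}
\frac{d}{dt}\big(t\Phi(\bar v)\big)=V(\bar v)+\langle v,\log f(\bar v)\rangle.
\end{equation}
Consequently, $I=S-\Phi$ where
\[
S(x)=\inf_{\bar v(1)=x}\cJ(v),\qquad\cJ(v)=\int_0^1\big(H(v)+V(\bar v)\big)dt.
\]
Let $U=S-H=I+\Phi-H$. By Jensen's inequality,
\begin{equation}\label{JENSEN}
\cJ(v)-H(\bar v(1))\geq\int_0^1V(\bar v)dt.
\end{equation}
Using also constant controls, we obtain $\min V\leq U\leq V$.

\begin{prop}\label{P-UB}
The infimum defining $S(x)$ is attained, and $S$ is continuous on $\Delta$. Moreover, uniformly in $k$,
\[
\dP(X_n=k)\leq\exp(-nI(k/n)+o(n)).
\]
\end{prop}

In logarithmic time, a control gives the path $(y,q)(s)=(\bar v,v)(e^s)$, $s\leq0$. When $v$ is a minimizer for $x$, we call this path an \emph{optimal orbit} for $x$. Consider the system
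\begin{equation}\label{SYS}
\dot y=q-y,\qquad\dot q=\Sigma_q\nabla V(y),
\end{equation}
whose second equation reads $\dot q_i=q_i\,dV_y(e_i-q)$.

\begin{prop}\label{P-ORB}
Any solution of \eqref{SYS} which stays in $\Delta\times\Delta^\circ$ for $s\leq0$ comes from a control of cost $\cJ=V(y(0))+\langle y(0),\log q(0)\rangle$. Any optimal orbit for $x\in\Delta^\circ$ is such a solution. Its part before a time $s$ is, after a shift, optimal for $y(s)$, and along it
\begin{equation}\label{ENERGY}
U(y)=V(y)-h(y|q),\qquad\frac{d}{ds}U(y)\geq|\dot y|^2.
\end{equation}
Moreover, for $x'$ close to $x$ and with constants locally uniform in $x\in\Delta^\circ$,
\begin{equation}\label{SEMI}
S(x')\leq S(x)+\langle\log q(0),x'-x\rangle+C|x'-x|^2.
\end{equation}
\end{prop}

Both propositions are proved in Section \ref{S-PRE}.

The equilibria of \eqref{SYS} in $\Delta\times\Delta$ are the pairs $(a,a)$ such that $\Sigma_a\nabla V(a)=0$. We then call $a$ a \emph{rest point}. In other words, $a$ is a critical point of $V$ on the open face containing it. Vertices and fixed points of $f$ are always rest points. Let $F=\{i:a_i>0\}$ and let $T_a$ be the space of the vectors of $T$ supported by $F$. The map $\Sigma_a\nabla^2V(a)$ sends $T_a$ to itself, and it is self-adjoint there for the norm $(\sum_Fu_i^2/a_i)^{1/2}$. Denote by $\kappa_j$ its eigenvalues on $T_a$, and set
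\[
\beta_i=dV_a(e_i-a)\qquad\text{for }i\notin F.
\]
The rest point is \emph{nondegenerate} if none of the $d$ numbers $\kappa_j,\beta_i$ vanishes. It is a \emph{well} if they are all positive. A well is a strict local minimum of $V$, and we attach to it the numbers
\[
\lambda_j=\frac{1+\sqrt{1+4\kappa_j}}{2}>1.
\]
A well $a$ is \emph{active} if $U(a)=V(a)$. It is \emph{isolated} if it is active and is a local minimum of $U$. Our assumptions are as follows.
\begin{itemize}
\item[(H1)] Every rest point is nondegenerate.
\item[(H2)] Every active well is isolated.
\end{itemize}
Since $\min V\leq U\leq V$, a well at which $V$ attains its global minimum is isolated. Thus (H2) is automatic when there is only one well, or when all the wells have the same depth.

\section{Main results}\label{S-MR}

\subsection{Sharp large deviations}

For a well $a$, let $G_a$ be the set of points $x\in\Delta^\circ$ with the following three properties. There is exactly one optimal orbit for $x$. It tends to $(a,a)$ as $s\to-\infty$. The projection $(y,q)\mapsto y$, restricted to the unstable manifold of $(a,a)$, is a local diffeomorphism at $(x,q(0))$.

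Given a function $\Psi$, write $u_i=e_i-x$ and define
\begin{align}
q_i(x)&=x_if_i(x)\exp\big(\Psi(x)+d\Psi_x(u_i)\big),\label{DEFQ}\\
R(x)&=\sum_iq_i(x)\Big(\frac12d^2\Psi_x(u_i,u_i)+d(\log f_i)_x(u_i+Bx-b)\Big),\label{DEFR}\\
\alpha(x)&=\int_0^\infty\big(R(a)-R(\varphi_s(x))\big)ds,\label{DEFA}
\end{align}
where $\varphi_s$ is the flow of $\dot y=y-q(y)$.

\begin{thm}\label{T-SLDP}
Assume \eqref{POT} and \emph{(H1)}. There are finitely many wells, and the disjoint sets $G_a$, where $a$ ranges over the active wells, cover almost all of $\Delta$.

Let $a$ be an isolated well. Then $G_a$ is open and nonempty, and $\Psi=I-H$ is smooth on $G_a$ and near $a$. There exists $C_a\in\,]0,\infty[$ such that, uniformly for $x=k/n$ in compact subsets of $G_a$,
\begin{equation}\label{SLDP}
\dP(X_n=k)=\frac{C_a\exp(\alpha(x)-nI(x))}{n^{\gamma_a}\sqrt{(2\pi)^dx_0\cdots x_d}}\,[1+o(1)],
\end{equation}
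where $\alpha$ is given by \eqref{DEFA} and
\begin{equation}\label{GAMMA}
\gamma_a=\frac d2+\frac12\sum_j(\lambda_j-1)+\frac12\tr\big(\Sigma_a\nabla^2\Phi(a)\big)+\sum_{i\notin F}b_i\beta_i.
\end{equation}
In particular, under \emph{(H1)} and \emph{(H2)}, sharp asymptotics hold on an open subset of $\Delta$ of full measure.
\end{thm}

The constant $C_a$ is obtained as a limit. It is explicit in two important cases.

\begin{cor}\label{C-CONST}
Assume \eqref{POT} and \emph{(H1)}, and let $a$ be an isolated well.

\emph{(i)} If $f(a)=a$ and $\rho_1,\ldots,\rho_d$ are the eigenvalues of $Df(a)$ on $T$, then $\gamma_a=\sum_j\max(\rho_j,1/2)$. If $a$ is the only fixed point of $f$, then $\gamma_a=d/2$ and $C_a=\prod_j\sqrt{1-2\rho_j}$.

\emph{(ii)} If $a=e_j$, then $\gamma_a=d/2+\sum_{i\neq j}b_i\beta_i$ and
\[
C_a=\lim_{n\to\infty}n^{\gamma_a-d/2}\prod_{m=0}^{n-1}\frac{1}{f_j(e_j)}f_j\Big(\frac{me_j+b}{m+B}\Big).
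\]
\end{cor}

\begin{rem}
Tail estimates follow by summation. For instance, let $d=1$ and identify a composition with its last coordinate. Suppose that $x\in G_a$ for an isolated well $a$, that $I'(x)>0$, and that $I>I(x)$ on $]x,1]$. Then \eqref{SLDP} and Proposition \ref{P-UB} give the following analogue of \eqref{DESC}:
\[
\dP(X_{n,1}\geq nx)\sim\frac{C_a\exp\big(\alpha(x)-nI(x)-(\lceil nx\rceil-nx)I'(x)\big)}{n^{\gamma_a}(1-e^{-I'(x)})\sqrt{2\pi x(1-x)}}.
\]
\end{rem}

\subsection{Genericity of the assumptions}

Let $\mathcal P$ be the set of potentials for which $f$ has a unique and linearly stable fixed point. It is an open subset of $C^\infty(\Delta)$.

\begin{thm}\label{T-GEN}
The potentials of $\mathcal P$ which satisfy \emph{(H1)} and \emph{(H2)} form an open and dense subset of $\mathcal P$.
\end{thm}

When $f$ has several fixed points, Theorem \ref{T-SLDP} still applies to each isolated well, but we do not claim that (H2) is generic.

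\subsection{A criterion which needs no potential}\label{S-CRIT}

The probabilistic part of our argument holds for general urn functions.

\begin{thm}\label{T-CRIT}
Let $f$ be smooth and suppose that the probabilities in \eqref{URN} are all positive. Let $\Omega$ be a relatively open subset of $\Delta$ on which all the $f_i$ are positive, let $a\in\Omega$, and let $\Psi$ be smooth on $\Omega$. With the notation \eqref{DEFQ}--\eqref{DEFA}, assume the following.
\begin{itemize}
\item[(C1)] We have $\sum_iq_i=1$ on $\Omega$ and $q(a)=a$, and the eigenvalues of $Dq(a)$ on $T$ have real parts greater than $1$.
\item[(C2)] For all $x\in\Omega$, $\varphi_s(x)$ stays in $\Omega$ for $s\geq0$ and tends to $a$.
\item[(C3)] $\dP(X_n=k)\leq\exp(-n(H+\Psi)(k/n)+o(n))$, uniformly for $k/n$ in compact subsets of $\Omega$.
\end{itemize}
Then there exists $C\in\,]0,\infty[$ such that, uniformly for $k/n$ in compact subsets of $\Omega$,
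\begin{equation}\label{DEFW}
\dP(X_n=k)\sim Cw_n(k),\qquad w_n(k)=\binom nkn^{-R(a)}e^{\alpha(k/n)-n\Psi(k/n)},
\end{equation}
where $\binom nk$ is the multinomial coefficient.
\end{thm}

The urn of descents does not satisfy \eqref{POT}, because its urn function vanishes on the boundary, but it is covered by Theorem \ref{T-CRIT}. Take $\Omega=\,]0,1[$ and let $H+\Psi$ be the Legendre transform of $L$. The identity $(1-L')e^t+L'=e^L$ and its derivative give $q_0+q_1=1$ and $q_1(x)=x+t_xL''(t_x)$. Hence (C1) and (C2) hold with $a=1/2$ and $q_1'(a)=2$. Condition (C3) is Chernoff's bound for the Irwin--Hall representation of $D_n$, see \cite[Section 3]{BBR}. One finds $R(a)=0$, which is the order $n^{-1/2}$ in \eqref{DESC}.

\subsection{Two examples}

Consider first the rule $f_i\propto e^{\theta x_i}$, for which $\Phi=\theta|x|^2/2$. On $T$ we have $dV=\theta(f-x)$ and $d^2V=\theta(\theta\Sigma_f-\Id)$. As $0\leq\Sigma_f\leq\Id/2$, the function $V$ is strongly convex if $\theta<0$ and strongly concave if $0<\theta<2$. By symmetry, the rest points are then the barycentres of the faces. For a face with $m\leq d$ vertices,
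\[
\beta_i=\frac{\theta(d+1)}{m(me^{\theta/m}+d+1-m)}.
\]
Hence (H1) holds. If $\theta<0$, the only well is the centre of $\Delta$, with $\gamma_a=d/2$ and $C_a=(1-2\theta/(d+1))^{d/2}$. If $0<\theta<2$, the wells are the vertices. They have the same depth, so (H2) holds, and
\[
\gamma_{e_j}=\frac d2+\frac{\theta(d+1)}{e^\theta+d}(B-b_j).
\]

Next let $d=1$ and $f_1(x)=1/12+x(1-x)$, where $x=x_1$. Here $V'=f_1'(f_1-x)/(f_0f_1)$. The rest points are $0$, $x^*=1/\sqrt{12}$, $1/2$ and $1$, and they are nondegenerate. The wells are $0$, with $\beta=12/11$, and $1/2$, with $\kappa=3/8$. Since $I(x^*)=0$, we have $U(x^*)=V(x^*)$. By \eqref{ENERGY}, a nonconstant optimal orbit therefore cannot pass through $x^*$. It follows from \eqref{JENSEN} that both wells are isolated. Thus \eqref{SLDP} holds with
\[
\gamma=\frac12+\frac{12b_1}{11}\quad\text{for a.e. }x<x^*,\qquad\gamma=\frac{2+\sqrt{10}}8\quad\text{for a.e. }x>x^*.
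\]

\section{Three lemmas on optimal orbits}\label{S-LEM}

We assume (H1) in this section. We use the invariant manifold theorem in the following form, see \cite[Section 9.2]{Teschl}. Near a hyperbolic equilibrium of a smooth vector field, the orbits which remain in a small ball for all negative (positive) times lie on a smooth manifold tangent to the unstable (stable) space. They converge to the equilibrium at any exponential rate smaller than the moduli of the real parts of the corresponding eigenvalues.

\begin{lem}\label{L-LIN}
There are finitely many rest points, and an optimal orbit for $x\in\Delta^\circ$ tends to an equilibrium $(a,a)$ as $s\to-\infty$. Each equilibrium is hyperbolic. Its unstable manifold has dimension $d$ if $a$ is a well, and dimension less than $d$ otherwise.

At a well, the local unstable manifold is the graph of a smooth map $q^a$ of the form $q^a_i(x)=x_i\varrho_i(x)$, with $\varrho_i$ smooth and positive. The eigenvalues of $Dq^a(a)$ on $T$ are the $1+\beta_i$ and the $\lambda_j$. An eigenvector for $\kappa_j$ is an eigenvector of $Dq^a(a)$ for $\lambda_j$.
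\end{lem}

\begin{proof}
We linearize \eqref{SYS} at $(a,a)$, with variables $(\eta,\zeta)\in T\times T$. For $i\notin F$, we get the autonomous equations
\[
\dot\eta_i=\zeta_i-\eta_i,\qquad\dot\zeta_i=\beta_i\zeta_i.
\]
The subspace $T_a\times T_a$ is invariant, and on it $\dot\eta=\zeta-\eta$ and $\dot\zeta=\Sigma_a\nabla^2V(a)\eta$. The eigenvalues are therefore $-1$ and $\beta_i$ for each $i\notin F$, and the roots of $\mu(\mu+1)=\kappa_j$ for each $j$. These two roots have negative real parts if $\kappa_j<0$, and they are $\lambda_j-1$ and $-\lambda_j$ if $\kappa_j>0$. This proves the hyperbolicity and gives the dimensions. Hyperbolic equilibria do not accumulate, so there are finitely many of them.

Along an optimal orbit, \eqref{ENERGY} gives $\int_{-\infty}^0|q-y|^2<\infty$. As $q-y$ is Lipschitz, it tends to $0$. The backward limit set is connected, invariant and contained in the diagonal. It thus consists of equilibria, and it is a single point.

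Let $a$ be a well. On the unstable space, $\zeta_i=(1+\beta_i)\eta_i$ for $i\notin F$. The intersection of this space with $T_a\times T_a$ is spanned by the vectors $(w_j,\lambda_jw_j)$, where $(w_j)$ is an eigenbasis for the $\kappa_j$. The unstable space thus contains no vector $(0,\zeta)$ with $\zeta\neq0$, and the local unstable manifold is a graph. The flow on it is $\dot y=q^a(y)-y$, which gives the spectrum of $Dq^a(a)$. For $i\notin F$, the same argument applies to the restriction of \eqref{SYS} to the invariant space $\{y_i=q_i=0\}$. Hence $q_i^a$ vanishes on $\{x_i=0\}$, so $q_i^a=x_i\varrho_i$ with $\varrho_i$ smooth and $\varrho_i(a)=1+\beta_i$. For $i\in F$, we have $\varrho_i(a)=1$.
\end{proof}

\begin{lem}\label{L-LOC}
An isolated well $a$ has a relatively open neighbourhood $O$ in $\Delta$ which is mapped into itself, and attracted to $a$, by the flow of $\dot y=y-q^a(y)$, and which has the following property. For $x\in O\cap\Delta^\circ$, the only optimal orbit is the one through $(x,q^a(x))$. Moreover, $U=V+\sum_ix_i\log\varrho_i$ on $O$, and $a$ is a strict local minimum of $U$.
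\end{lem}

\begin{proof}
Let $N$ be a closed ball centred at $(a,a)$, small enough for the invariant manifold theorem, containing no other equilibrium, and such that $U(y)\geq U(a)$ for $(y,q)\in N\cap\Delta^2$. We claim that the optimal orbits for the points of $\Delta^\circ$ close to $a$ stay in $N$.

Otherwise, there are points $x_n\to a$ and optimal orbits $(y_n,q_n)$ for $x_n$ which, followed backwards, first reach $\partial N$ at times $s_n$. By \eqref{ENERGY}, $h(x_n|q_n(0))\to V(a)-U(a)=0$. Hence $q_n(0)\to a$ and $s_n\to-\infty$. Again by \eqref{ENERGY},
\[
\int_{s_n}^0|\dot y_n|^2ds\leq U(x_n)-U(a)\longrightarrow0.
\]
A limit point of $(y_n,q_n)(s_n)$ thus has a forward orbit along which $\dot y=0$. It is an equilibrium in $\partial N$, which is a contradiction.

These optimal orbits therefore lie on the graph of $q^a$. The flow of $\dot y=y-q^a(y)$ preserves $\Delta$ near $a$, since $\dot y_i=y_i(1-\varrho_i(y))$, and it has a sink at $a$. We take for $O$ a small ball in a norm adapted to this sink. The formula for $U$ follows from \eqref{ENERGY} and continuity. Finally, \eqref{JENSEN} and continuity give $U(x)\geq\int_0^\infty e^{-s}V(y(s))ds$ on $O$, where $y$ is the orbit of $x$ under this flow. The right-hand side exceeds $V(a)$ if $x\neq a$.
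\end{proof}

\begin{lem}\label{L-GLOB}
The sets $G_a$, for $a$ an active well, cover almost all of $\Delta$. If $a$ is isolated, then $G_a$ is open and contains $O\cap\Delta^\circ$. On $G_a$, the function $S$ is smooth and the optimal orbit has $q(0)=\sigma(\nabla S(x))$. If $x\in G_a$, then $y(s)\in G_a$ for all $s\leq0$.
\end{lem}

\begin{proof}
By \eqref{SEMI}, $S$ is locally Lipschitz on $\Delta^\circ$, hence differentiable almost everywhere. At a point of differentiability, \eqref{SEMI} forces $q(0)=\sigma(\nabla S(x))$, so the optimal orbit is unique. By Lemma \ref{L-LIN}, the unstable manifolds of the rest points which are not wells project onto a null set. By Sard's theorem, the critical values of the projections of the other unstable manifolds also form a null set. Hence almost every $x$ belongs to some $G_a$. If an optimal orbit comes from $(a,a)$, we apply \eqref{JENSEN} to its part before time $s$ and let $s\to-\infty$. We obtain $U(a)\geq V(a)$, so $a$ is active.

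Now let $a$ be isolated. Lemma \ref{L-LOC} gives $O\cap\Delta^\circ\subset G_a$. Let $x\in G_a$ have the optimal orbit $(y,q)$, and let $(y_n,q_n)$ be optimal for points $x_n\to x$. By \eqref{ENERGY}, the vectors $q_n(0)$ stay in a compact subset of $\Delta^\circ$. By Proposition \ref{P-ORB} and the continuity of $S$, any of their limit points gives an optimal orbit for $x$. Hence $q_n(0)\to q(0)$. Fix $s$ such that $y(s)\in O$. For large $n$ we have $y_n(s)\in O$, so $q_n(s)=q^a(y_n(s))$ by Lemma \ref{L-LOC}. Thus $(x_n,q_n(0))$ lies on the same local piece of the unstable manifold as $(x,q(0))$, and this piece is a smooth graph. It follows that $G_a$ is open, that $q(0)$ is a smooth function of $x\in G_a$, and that $S=V+\langle x,\log q(0)\rangle$ is smooth there.

It remains to prove the invariance. Fix $s<0$ and $t=e^s$. Any minimizer for $y(s)$ can be rescaled to $]0,t]$ and continued by the minimizer for $x$. The result is a minimizer for $x$, so the optimal orbit for $y(s)$ is unique.

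Let $v$ be the minimizer for a point $x'$ close to $x$, and let $(z,p)=(\bar v(t),v(t))$. These pairs fill a neighbourhood $W$ of $(y(s),q(s))$ in the unstable manifold. For $z''$ close to $z$, consider the control which follows a rescaled minimizer for $z''$ on $]0,t]$ and equals $v-t(z''-z)/(1-t)$ on $]t,1]$. Its mean is $x'$. Its cost is $tS(z'')+\Gamma(z'')$, where $\Gamma$ is smooth, with second derivatives bounded uniformly in $x'$. This cost is minimal at $z''=z$, which gives a quadratic lower bound for $S$ at $z$. Together with \eqref{SEMI}, we obtain
\[
\big|S(z'')-S(z)-\langle\log p,z''-z\rangle\big|\leq C|z''-z|^2.
\]
Write this inequality at two nearby points $(z,p)$ and $(z',p')$ of $W$, with $z''=z$ and with $z''=z+|z-z'|u$, where $u\in T$ is a unit vector. By subtraction, $|\langle\log p-\log p',u\rangle|\leq C'|z-z'|$. Hence $|p-p'|\leq C''|z-z'|$. No nonzero vector $(0,\zeta)$ is therefore tangent to $W$, and $y(s)\in G_a$.
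\end{proof}

\section{The time reversal}\label{S-REV}

This section proves Theorem \ref{T-CRIT}. The set $F$ and the space $T_a$ are defined as in Section \ref{S-VAR}, and $O_\eta$ denotes the closed ball of $\Delta$ with centre $a$ and radius $\eta$.

By (C1) and (C2), $\varphi_s$ converges to $a$ exponentially fast, uniformly on compact subsets of $\Omega$. By the variational equations, its derivatives of every order tend to $0$ in the same way. Hence $\alpha$ is smooth on $\Omega$, with $\alpha(a)=0$ and
\begin{equation}\label{TRANSPORT}
d\alpha_x(q(x)-x)=R(a)-R(x).
\end{equation}
Fix a compact set $K_0\subset\Omega$ containing some ball $O_{\eta_0}$. The union of the sets $\varphi_s(K_0)$, $s\geq0$, is relatively compact in $\Omega$. Let $K$ be its closed $r$-neighbourhood in $\Delta$, where $r>0$ is so small that $K\subset\Omega$. Set
\begin{align*}
c_i(x)&=R(a)-d\alpha_x(u_i)-\tfrac12d^2\Psi_x(u_i,u_i)-d(\log f_i)_x(u_i+Bx-b),\\
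Q_{n,i}(x)&=q_i(x)\big(1+c_i(x)/n\big).
\end{align*}
By \eqref{DEFR} and \eqref{TRANSPORT}, $\sum_iq_ic_i=0$. Thus, for $n$ at least some $n_0$, $Q_n(x)$ is a probability vector for all $x\in K$. Note that $Q_{n,i}(x)=0$ when $x_i=0$.

\begin{lem}\label{L-WKB}
Let $r_n(k)=\dP(X_n=k)/w_n(k)$. Uniformly for $x=k/n\in K$,
\[
r_n(k)=e^{O(n^{-2})}\sum_{i:\,k_i>0}Q_{n,i}(x)\,r_{n-1}(k-e_i).
\]
\end{lem}

\begin{proof}
Let $k_i>0$. We have $\binom{n-1}{k-e_i}=x_i\binom nk$ and
\[
x^{(i)}:=\frac{k-e_i}{n-1}=x-\frac{u_i}{n-1},\qquad\tilde x^{(i)}:=\frac{k-e_i+b}{n-1+B}=x-\frac{u_i+Bx-b}{n-1+B}.
\]
Up to errors $O(n^{-2})$, Taylor's formula gives
\begin{align*}
n\Psi(x)-(n-1)\Psi(x^{(i)})&=\Psi(x)+d\Psi_x(u_i)-\tfrac1{2n}d^2\Psi_x(u_i,u_i),\\
\alpha(x^{(i)})-\alpha(x)&=-\tfrac1nd\alpha_x(u_i),\\
\log f_i(\tilde x^{(i)})&=\log f_i(x)-\tfrac1nd(\log f_i)_x(u_i+Bx-b).
\end{align*}
Therefore, $f_i(\tilde x^{(i)})w_{n-1}(k-e_i)=e^{O(n^{-2})}Q_{n,i}(x)w_n(k)$. It only remains to insert this in the identity $\dP(X_n=k)=\sum_if_i(\tilde x^{(i)})\dP(X_{n-1}=k-e_i)$.
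\end{proof}

We now define the \emph{backward urn} started from $Y_n=k$, where $k/n\in K_0$. Write $Z_j=Y_j/j$. As long as $j>n_0$ and $Z_j\in K$, set $Y_{j-1}=Y_j-\xi_j$, where $\xi_j=e_i$ with probability $Q_{j,i}(Z_j)$. Let $\tau$ be the index $j$ at which $Z_j$ leaves $K$, with $\tau=0$ if this does not happen. The next lemma is the usual pseudo-orbit estimate of stochastic approximation \cite{Benaim}, used here in reverse time.

\begin{lem}\label{L-CONF}
For $0<\eta\leq\eta_0$, there exist $\ell,C,c>0$ such that the following holds for all $n_0\leq m\leq n$ and $k/n\in K_0$. With probability at least $1-Ce^{-cm}$, we have $\tau<m$ and $Z_j\in O_\eta$ for all $m\leq j\leq e^{-\ell}n$.
\end{lem}

\begin{proof}
For $j>\tau$, we have $Z_{j-1}-Z_j=(Z_j-\xi_j)/(j-1)$. Let
\[
M_m=\max_{m\leq l\leq n}\Big|\sum_{j=l+1}^n\mathbf 1_{\{j>\tau\}}\frac{\xi_j-Q_j(Z_j)}{j-1}\Big|.
\]
The sum is a martingale as $l$ decreases. The maximal Azuma--Hoeffding inequality gives $\dP(M_m\geq\veps)\leq Ce^{-c\veps^2m}$, uniformly in $n$ and $k$.

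Choose $\ell\geq1$ such that $\varphi_s(K_0)\subset O_{\eta/2}$ for all $s\geq\ell$. The map $q$ is Lipschitz on $K$ and $Q_j-q=O(1/j)$. By the discrete Gronwall inequality,
\begin{equation}\label{GRONWALL}
\big|Z_j-\varphi_{\log(i/j)}(Z_i)\big|\leq C_\ell(M_m+1/m)
\end{equation}
whenever $m\vee\tau\leq j\leq i\leq n$, $\log(i/j)\leq3\ell$ and $Z_i\in K_0$. Suppose that the right-hand side is less than $\min(r,\eta/2)$. We show by downward induction on $j\geq m$ that $Z_j\in K$, and that $Z_j\in O_\eta$ if $j\leq e^{-\ell}n$. If $\log(n/j)\leq3\ell$, we use \eqref{GRONWALL} with $i=n$. Otherwise we use it with $i=\lceil e^\ell j\rceil\leq e^{-\ell}n$, for which $Z_i\in O_\eta\subset K_0$.
\end{proof}

\begin{lem}\label{L-FORGET}
Fix $m\geq n_0$ and send $Y_m$ to a cemetery state if $\tau\geq m$. As $n\to\infty$, the law of $Y_m$ converges, uniformly for $k/n\in K_0$, to a limit which does not depend on $k$.
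\end{lem}

\begin{proof}
We shall prove the Cauchy property in total variation. By (C1), there exist $\nu>1$ and a Euclidean structure $(\cdot,\cdot)$ on $T$ such that, for all small $\eta$, all large $j$ and all $z,z'\in O_\eta$,
\[
(Q_j(z)-Q_j(z'),z-z')\geq\nu\|z-z'\|^2,\qquad Q_{j,i}(z)\geq\nu z_i\quad\text{for }i\notin F.
\]
For the second inequality, observe that the value of $q_i(x)/x_i$ at $a$ is an eigenvalue of $Dq(a)$, with left eigenvector $u\mapsto u_i$.

Consider two backward urns $Y$ and $Y'$ started from $(n,k)$ and $(n',k')$. Run them independently down to time $N=\lfloor e^{-\ell}\min(n,n')\rfloor$, and then use a maximal coupling of $\xi_j$ and $\xi_j'$. Let $D_j=Y_j-Y_j'$. Let $E_j$ be the event that both urns are alive and have their proportions in $O_\eta$ at all the times $N,\ldots,j$. On $E_j$, the two steps differ with probability at most $C\|D_j\|/j$. Hence, for a fixed $\nu'\in\,]1,\nu[$, the conditional expectation of $\|D_{j-1}\|^2$ is at most
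\[
\Big(1-\frac{2\nu}j\Big)\|D_j\|^2+\frac{C\|D_j\|}j\leq\Big(1-\frac{2\nu'}j\Big)\|D_j\|^2+\frac{C'}j.
\]
The constant $C'$ does not depend on $\eta$. For $i\notin F$, the conditional expectation of $Y_{j-1,i}$ is at most $(1-\nu/j)Y_{j,i}$, and likewise for $Y'$. Iterating down to a large time $p$, we find that
\begin{equation}\label{CONTRACT}
\begin{split}
\dE\big[\|D_p\|^2;E_p\big]&\leq C'+CN^2\Big(\frac{p+1}N\Big)^{2\nu'},\\
\dE\big[Y_{p,i}+Y'_{p,i};E_p\big]&\leq2N\Big(\frac{p+1}N\Big)^{\nu}\qquad\text{for }i\notin F.
\end{split}
\end{equation}
As $\nu>\nu'>1$, the terms involving $N$ tend to $0$ when $N\to\infty$.

Given $\veps>0$, we make the following choices in order. First take $M$ with $C'/M^2<\veps$. Next take $L$ such that the multinomial law with parameters $(L,a)$ is within $\veps$, in total variation, of its translates by the integer vectors of $T_a$ of norm at most $M$. This is possible by the local limit theorem. Then take $\eta$ such that $2\eta\leq\eta_0$ and $\sum_i|q_i-a_i|\leq\veps/L$ on $O_{2\eta}$. Finally, take $p\geq m+L$ so large that Lemma \ref{L-CONF} gives $\dP(E_p^c)\leq\veps$ whenever $N\geq p$, that $L$ steps from $O_\eta$ at time $p$ cannot leave $O_{2\eta}$, and that $\sum_i|Q_{j,i}-q_i|\leq\veps/L$ on $K$ for $j\geq p-L$.

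Let $n$ and $n'$ be large. By \eqref{CONTRACT}, outside an event of probability $O(\veps)$, we have $Z_p,Z_p'\in O_\eta$, $D_p\in T_a$ and $\|D_p\|\leq M$. From such positions, the next $L$ steps of each urn are within $O(\veps)$, in total variation, of independent steps with law $a$. The laws of $Y_{p-L}$ and $Y'_{p-L}$ are therefore within $O(\veps)$ of each other. By the Markov property, the same is true at time $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-CRIT}]
We iterate Lemma \ref{L-WKB} down to time $m\vee\tau$. For $k/n\in K_0$, this gives
\[
r_n(k)=e^{O(1/m)}\Big(\dE[r_m(Y_m);\tau<m]+\sum_{j=m}^n\dE[r_j(Y_j);\tau=j]\Big).
\]
On $\{\tau=j\}$, with $j$ large, $Z_j$ lies in a fixed compact subset of $\Omega$. Since $\binom jl=\exp(-jH(l/j)+O(\log j))$ uniformly in $l$, condition (C3) gives $r_j(Y_j)\leq e^{o(j)}$. By Lemma \ref{L-CONF}, $\dP(\tau=j)\leq Ce^{-cj}$. The sum over $j$ is thus bounded by a quantity $\veps_m$ which does not depend on $n$ and $k$, and which tends to $0$.

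By Lemma \ref{L-FORGET}, the first expectation converges to a finite limit $\mu_m$. This limit is positive for large $m$, because $r_m>0$ and $\dP(\tau<m)\geq1/2$. Denote by $\underline r$ and $\overline r$ the lower and upper limits of $r_n(k)$ as $n\to\infty$ with $k/n\in K_0$. We have
\[
0<e^{-C/m}\mu_m\leq\underline r\leq\overline r\leq e^{C/m}(\mu_m+\veps_m)<\infty.
\]
Hence $\overline r\leq e^{2C/m}\underline r+e^{C/m}\veps_m$, and $\underline r=\overline r$ on letting $m\to\infty$. The limit does not depend on $K_0$, since any two admissible compact sets are contained in a third one.
\end{proof}

\section{Proof of the sharp large deviation principle}\label{S-SLDP}

\begin{proof}[Proof of Theorem \ref{T-SLDP}]
The assertions about the sets $G_a$ are contained in Lemmas \ref{L-LIN} and \ref{L-GLOB}. Let $a$ be isolated. Set $\Omega=G_a\cup O$ and $\Psi=I-H=U-\Phi$. By Lemmas \ref{L-LOC} and \ref{L-GLOB}, $\Psi$ is smooth on $\Omega$.

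Let $x\in G_a$ and let $p=q(0)$ be given by its optimal orbit. Since $p=\sigma(\nabla S)$ and $S=V+\langle x,\log p\rangle$, we have $S+dS(u_i)=V+\log p_i$. In the same way,
\[
\Phi+d\Phi(u_i)=V+\log f_i,\qquad H+dH(u_i)=\log x_i.
\]
As $\Psi=S-\Phi-H$, the map $q$ defined by \eqref{DEFQ} satisfies $q(x)=p$. By continuity, $q=q^a$ on $O$. Thus (C1) follows from Lemma \ref{L-LIN}, (C2) from Lemmas \ref{L-LOC} and \ref{L-GLOB}, and (C3) from Proposition \ref{P-UB}. Theorem \ref{T-CRIT} and Stirling's formula give \eqref{SLDP} with $\gamma_a=d/2+R(a)$.

We now compute $R(a)$. At $x=a$, we have $\sum_ia_iu_i=0$ and $\sum_ia_iu_iu_i^\top=\Sigma_a$. Using \eqref{DV}, we get
\begin{align*}
\sum_ia_i\,d^2\Psi_a(u_i,u_i)&=\tr(\Sigma_a\nabla^2U(a))-\tr(\Sigma_a\nabla^2\Phi(a)),\\
\sum_ia_i\,d(\log f_i)_a(u_i)&=\tr(\Sigma_a\nabla^2\Phi(a)),\\
\sum_ia_i\,d(\log f_i)_a(Ba-b)&=dV_a(b-Ba)=\sum_{i\notin F}b_i\beta_i.
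\end{align*}
Moreover, $q_i$ is proportional to $x_i\exp(\partial_iU)$. Differentiating along the face of $a$, we obtain $Dq(a)=\Id+\Sigma_a\nabla^2U(a)$ on $T_a$. Since $\Sigma_a$ has range $T_a$, Lemma \ref{L-LIN} yields $\tr(\Sigma_a\nabla^2U(a))=\sum_j(\lambda_j-1)$. This proves \eqref{GAMMA}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C-CONST}]
At a fixed point, $Df(a)=\Sigma_a\nabla^2\Phi(a)$. Differentiating \eqref{DV} gives $\Sigma_a\nabla^2V(a)=Df(a)(Df(a)-\Id)$ on $T$. Hence $\kappa_j=\rho_j(\rho_j-1)$ and $\lambda_j=\max(\rho_j,1-\rho_j)$, so that $\gamma_a=\sum_j(\lambda_j+\rho_j)/2$ has the stated value.

If $a$ is the only fixed point, it maximizes $\Phi-H$. Thus $\rho_j\leq1$, and $\rho_j<0$ because $\kappa_j>0$. A control of zero cost for $I$ gives a backward orbit of the mean-field flow which stays in $\Delta$. As $a$ attracts $\Delta$ uniformly, $I$ vanishes only at $a$. By Proposition \ref{P-UB}, $X_n/n\to a$ in probability. Moreover, $dI=\log q-\log f$, so $\Sigma_a\nabla^2I(a)=Dq(a)-Df(a)$ has eigenvalues $1-2\rho_j$. We sum \eqref{DEFW} over $k/n\in O_\eta$ by Laplace's method. The sum is normalized by the multinomial law with parameter $a$, for which the corresponding matrix is the identity. We find $1=C_a\prod_j(1-2\rho_j)^{-1/2}$.

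For (ii), we take $k=ne_j$ in \eqref{DEFW}, where $\alpha(e_j)=0$ and $\Psi(e_j)=V(e_j)-\Phi(e_j)=-\log f_j(e_j)$.
\end{proof}

\section{Proof of the genericity}\label{S-GEN}

Let $\Phi\in\mathcal P$ and let $x^*$ be the fixed point of $f$. In the spirit of Ma\~n\'e \cite{Mane}, we shall perturb the function $V$ in the Lagrangian. We first check that such perturbations come from urns.

\begin{lem}\label{L-REAL}
Let $(\chi_c)$ be a smooth family of functions, indexed by a finite-dimensional parameter, which vanish on a fixed neighbourhood of $x^*$, with $\chi_0=0$. For small $c$, there is a potential $\Phi_c$ whose function $V$ is $V+\chi_c$, and $\Phi_c\to\Phi$ in $C^\infty(\Delta)$ as $c\to0$.
\end{lem}

\begin{proof}
Extend $\Phi$ and $\chi_c$ smoothly to the hyperplane containing $\Delta$. By \eqref{DV}, the graph of $f$ is invariant under \eqref{SYS}, and the flow on it is the mean-field flow. Let $A$ be a closed ball centred at $x^*$, near which the $\chi_c$ vanish. Choose $\ell$ such that the mean-field flow at time $\ell$ maps $\Delta$ into the interior of $A$.

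We move the graph of $f$ over $A$ backwards during the time $\ell$, by the system \eqref{SYS} associated with $V_c=V+\chi_c$. For $c=0$, we obtain the graph of $f$ over a neighbourhood of $\Delta$. For small $c$, we thus obtain over $\Delta$ the graph of a positive map $f_c$, which tends to $f$ in $C^\infty(\Delta)$.

For a solution $(\delta y,\delta q)$ of the variational equation, set
\[
\omega=dV_c(\delta y)+\sum_iy_i\,\delta q_i/q_i.
\]
Differentiating with the help of \eqref{SYS} gives $\dot\omega=-\omega$. By \eqref{DV}, $\omega$ vanishes on the tangent spaces of the initial graph, hence also on those of the graph of $f_c$. This means that $\Phi_c=V_c+\langle x,\log f_c\rangle$ satisfies $d\Phi_c(u)=\langle\log f_c,u\rangle$. Thus $f_c=\sigma(\nabla\Phi_c)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-GEN}]
\emph{Density of} (H1). By adding $\veps|x-x^*|^2$ to $\Phi$, we may assume that the eigenvalues $\rho_j$ of $Df(x^*)$ are nonzero. Since $\kappa_j=\rho_j(\rho_j-1)$, the rest point $x^*$ is then nondegenerate. Take $\chi_c(x)=\zeta(x)\langle c,x\rangle$, where $\zeta$ vanishes near $x^*$ and equals $1$ outside a small closed ball containing no other rest point. For small $c$, no new rest point appears in this ball. By Sard's theorem on each open face, for almost every $c$, all the $\kappa_j$ are nonzero at the other rest points. For $i\notin F$, changing $c_i$ shifts $\beta_i$ without moving the rest points of the face $F$. Hence the $\beta_i$ are also nonzero for almost every $c$. We conclude by Lemma \ref{L-REAL}.

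\emph{Density of} (H2). Assume (H1). Around each well $a$, choose a closed ball $O(a)$ of $\Delta$ which contains no other rest point and on which $V>V(a)$ except at $a$. Let $\chi\geq0$ be smooth, zero near all the rest points, and positive on the spheres bounding these balls. For small $\veps\geq0$, the function $V_\veps=V+\veps\chi$ has the same rest points as $V$, and it comes from a potential by Lemma \ref{L-REAL}. We claim that if a well $a$ is active for $\veps$, then it is isolated for every small $\veps'>\veps$. Each well then violates (H2) for at most one value of $\veps$, and the density follows.

As $U_\veps\leq U_{\veps'}\leq V_{\veps'}$, the well is active for $\veps'$. Suppose that it is not isolated. Then there are $x_n\in\Delta^\circ$ such that $x_n\to a$ and $U_{\veps'}(x_n)<V(a)$. Let $N$ be a small closed ball centred at $(a,a)$. As in Lemma \ref{L-LOC}, the endpoints of the optimal orbits for $x_n$ tend to $(a,a)$. By \eqref{JENSEN}, these orbits leave $N$ when followed backwards. Shift each of them so that it first reaches $\partial N$ at time $0$. A subsequence converges to an orbit $(y,q)$ of the system for $V_{\veps'}$, which is defined on $\mathbb{R}$, takes its values in $\Delta^2$, is on $\partial N$ at time $0$, and stays in $N$ for $s\geq0$.

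For $s\geq0$, let $v_s(t)=q(s+\log t)$. By \eqref{ENERGY} and dominated convergence,
\begin{equation}\label{CONNECT}
\cJ_{\veps'}(v_s)-H(y(s))\leq V(a).
\end{equation}
Since $y$ is not identically $a$ on $]-\infty,0]$, it follows from \eqref{JENSEN} and \eqref{CONNECT} that $y$ leaves $O(a)$ at some negative time. Therefore $\int_{-\infty}^0e^u\chi(y(u))du>0$, and there exists $c>0$ such that, for all $s\geq0$,
\[
\cJ_\veps(v_s)-H(y(s))\leq V(a)-ce^{-s}.
\]
For $i\notin F$, we have $\dot q_i\geq\beta_iq_i/2$ in $N$. Hence $q_i$ vanishes identically, and so does $y_i$. The orbit thus lies on the stable manifold of the system restricted to the face $F$, whose stable eigenvalues are the $-\lambda_j<-1$. Consequently, $|y(s)-a|=o(e^{-s})$.

For large $s$, add $2(a-y(s))$ to $v_s$ on $[1/2,1]$. This gives a control of mean $a$. It changes the cost by $o(e^{-s})$, because $H$ is smooth near $a$ in the open face. For the same reason, $H(y(s))=H(a)+o(e^{-s})$. We obtain $U_\veps(a)<V(a)$, although $a$ is active for $\veps$. This contradiction proves the claim.

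\emph{Openness.} Let $\Phi$ satisfy (H1) and (H2), and let $\tilde\Phi$ be close to $\Phi$. By the implicit function theorem on each face and by compactness, $\tilde V$ has exactly one rest point near each rest point of $V$, with the same signs of the $\kappa_j$ and $\beta_i$, and it has no other one. Moreover, $\sup|\tilde U-U|\leq\sup|\tilde V-V|$, so inactive wells remain inactive.

An isolated well $a$ is a strict local minimum of $U$ by Lemma \ref{L-LOC}. Hence $\tilde U$ has a local minimum $\tilde a$ near $a$. A control of mean $\tilde a$ takes its values in the closed face of $\tilde a$, so we may apply Proposition \ref{P-ORB} in this face. By \eqref{ENERGY}, an optimal orbit for $\tilde a$ has $\dot y=0$ near $s=0$, and it is thus constant. Therefore $\tilde a$ is a rest point with $\tilde U(\tilde a)=\tilde V(\tilde a)$. It is the well of $\tilde V$ near $a$, which is consequently isolated.
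\end{proof}

\section{Proof of the preliminary results}\label{S-PRE}

\begin{proof}[Proof of Proposition \ref{P-UB}]
The controls form a weakly compact subset of $L^2$. On this set, $\int V(\bar v)$ is weakly continuous and $\int H(v)$ is weakly lower semicontinuous. Hence minimizers exist and $S$ is lower semicontinuous. If $x'\in\Delta$ is close to $x$, we can write $x'=(1-\veps)x+\veps z$ with $\veps=|x'-x|^{1/2}$ and $z\in\Delta$. Replacing a minimizer $v$ for $x$ by $(1-\veps)v+\veps z$ shows that $S$ is upper semicontinuous.

To a path of the urn ending at $X_n=k$, associate the control equal to $X_j-X_{j-1}$ on $](j-1)/n,j/n]$. On this interval, $\bar v$ is within $O(1/j)$ of $(X_{j-1}+b)/(j-1+B)$. By \eqref{GAUGE}, the probability of the path is
\[
\exp\Big(n\Phi(k/n)-n\int_0^1V(\bar v)dt+O(\log n)\Big).
\]
Divide the $n$ steps into $L\geq2$ blocks of nearly equal lengths, and let $w$ be the control obtained by averaging $v$ over each block. We have $|\bar v(t)-\bar w(t)|\leq C\min(1,1/(Lt))$. Replacing $\bar v$ by $\bar w$ therefore changes the integral by $O(L^{-1}\log L)$. There are at most $(n+1)^{(d+1)L}$ possible controls $w$. By the usual bound for multinomial coefficients, each of them comes from at most $\exp(-n\int H(w))$ paths. Since $\cJ(w)\geq S(k/n)$, we obtain
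\[
\log\dP(X_n=k)\leq-nI(k/n)+CnL^{-1}\log L+CL\log n.
\]
We conclude by letting first $n$, and then $L$, tend to infinity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P-ORB}]
A solution of \eqref{SYS} which stays in $\Delta\times\Delta^\circ$ satisfies $y(s)=\int_{-\infty}^se^{u-s}q(u)du$. It thus comes from the control $v(t)=q(\log t)$. Moreover,
\begin{equation}\label{DER}
\frac{d}{ds}\big(V(y)+\langle y,\log q\rangle\big)=\langle q-y,\log q\rangle.
\end{equation}
Hence $e^s(V(y)+\langle y,\log q\rangle)$ has derivative $e^s(V(y)+H(q))$. It tends to $0$ as $s\to-\infty$, since $\log q$ has a bounded derivative. This gives the formula for the cost.

Let $v$ be a minimizer for $x\in\Delta^\circ$, and set $g(t)=\int_t^1\nabla V(\bar v(r))r^{-1}dr$. Compare $v$ with $v+\veps(w-v)$, where $w$ is any control of mean $x$. By the convexity of $H$ and Fubini's theorem, $v$ minimizes $\int_0^1(H(w)+\langle g,w\rangle)dt$ among these controls. The convex function
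\[
p\longmapsto\int_0^1\log\sum_ie^{p_i-g_i(t)}dt-\langle p,x\rangle
\]
is coercive on $T$. At its minimum $p$, the control $w^*=\sigma(p-g)$ has mean $x$. On the controls of mean $x$, the functional $\int(H(w)+\langle g,w\rangle)$ differs from $\int h(w|w^*)$ by a constant. Therefore $v=\sigma(p-g)$ almost everywhere, which gives \eqref{SYS}.

Replacing $v$ on $]0,t]$ by another control with the same integral leaves $\bar v$ unchanged on $[t,1]$. The initial part of a minimizer is thus optimal. The first relation in \eqref{ENERGY} is then the formula for the cost. By \eqref{DER},
\[
\frac d{ds}U(y)=\langle q-y,\log q-\log y\rangle\geq|q-y|^2.
\]

Finally, $h(x|q(0))=V(x)-U(x)$ is bounded. When $x$ ranges over a compact subset of $\Delta^\circ$, so do $q(0)$ and the values of $v$ on $[1/2,1]$. Add $2(x'-x)$ to $v$ on this interval. Up to multiples of $(1,\ldots,1)$, we have $\log v+g=p=\log q(0)$. The first variation of the cost is therefore $\langle\log q(0),x'-x\rangle$, and the remainder is $O(|x'-x|^2)$. This proves \eqref{SEMI}.
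\end{proof}

\end{document}
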